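# Dynamic Algorithms for Scheduling Equal-Length Intervals on Any Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval scheduling on $m$ machines under insertions and removals, for intervals of equal length that start within a fixed horizon of $T$ interval lengths. For integer starting times, we give a deterministic algorithm that maintains the exact optimum and answers membership queries for the greedy optimal set. It takes $\tilde O(\sqrt T)$ worst-case time per operation after $\tilde O(T^{3/2})$ initialisation. The numbers of machines and intervals enter only through logarithmic factors. For real starting times the same bound holds amortised. We also show that, unless the Online Matrix-Vector conjecture fails, no algorithm that works for all $m$ has a smaller exponent.

## 1. Introduction

Consider a station with $m$ identical charging points. Customers book sessions of a standard duration, each at a time of their own choosing, and bookings are made and cancelled all the time. After every change, the operator wants to know how many bookings can be honoured, and whether a given booking is among those chosen.

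This is the dynamic interval scheduling problem for intervals of equal length. Such intervals are the standard example of a *monotonic* set, one in which no interval properly contains another. On a single machine, Gavruskin, Khoussainov, Kokho and Liu [9] maintain monotonic sets in amortised time $O(\log n)$. Their data structures rely on the fact that each greedy choice determines the next, so that the schedule is a path in a tree.

On $m$ machines the next choice depends on $m$ earlier ones, and this tree is no longer available. One update may still alter the schedule all the way to the end of the horizon. We determine the cost of an update for equal lengths, in terms of the horizon and under a standard hardness conjecture.

### 1.1. Related work

The static problem is solved greedily for every $m$ [5]. For arbitrary intervals, Gawrychowski and Pokorski [11] obtain amortised update time $\tilde O(n^{1/3})$ on one machine and $\tilde O(n^{1-1/m})$ for constant $m\ge2$. The latter approaches linear time as $m$ grows. Approximate solutions are maintained in [7, 13].

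Our algorithm cuts time into blocks, as in [11]. It uses hierarchies of Monge distance matrices, as in dynamic string alignment [6]. The slack array in Lemma 2 resembles the bridges of retroactive priority queues [8]. Lemma 6 builds on the envelope trees of [15], and path uncrossing in Monge graphs is taken from [3].

Grids that encode a matrix were used for dynamic lower bounds by Abboud and Dahlgaard [1] and by Gawrychowski and Janczewski [10]. Those reductions select a path using large weights or queries with prescribed endpoints. Our reduction has neither tool, since one update changes the optimum by at most one.

### 1.2. Our results

Let the intervals have equal length and start within a horizon of $T$ interval lengths, where $T$ and $m$ are given in advance.

In **Theorem 10** we prove that, for integer starting times, all updates and queries can be performed deterministically in $\tilde O(\sqrt T)$ worst-case time, whatever the value of $m$. **Corollary 11** gives the same bound, amortised, for real starting times. When there are enough intervals to fill the machines, that is $n\ge mT$, the bound is at most $\tilde O(\sqrt{n/m})$.

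In **Theorem 14** we prove that amortised time $\tilde O(T^{1/2-\delta})$ for all $m$, with any fixed $\delta>0$, would refute the Online Matrix-Vector (OMv) conjecture [12]. In particular, under this conjecture the logarithmic bound of [9] does not extend to arbitrarily many machines.

The optimum is a distance in a graph drawn on a cylinder. An update alters only a constant amount of information in each cross-section of the cylinder. We pass this change through each of $\sqrt T$ blocks in polylogarithmic time, and repair the updated block in time $\tilde O(\sqrt T)$. There are two obstacles. A block may contain far more than $\sqrt T$ intervals, and the *strip tree* deals with this. A shortest path may also wind around the cylinder many times within a block, and the *seam tree* deals with that.

*Organisation of the paper.* Section 2 sets up the problem. Sections 3 and 4 describe the two data structures, and Section 5 combines them. Section 6 proves the lower bound.

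## 2. Preliminaries

*Interval scheduling basics.* A *job* is an interval $[s,s+p)$, where $p$ is a fixed positive integer and $s\in[0,Tp)$ is an integer. Repetitions are allowed, and $n_t$ denotes the number of jobs starting at $t$. A set of jobs can be run on $m$ machines exactly when no point lies in more than $m$ of them. We call such a set *feasible*.

The greedy algorithm scans the jobs by starting time and accepts each job that keeps the set feasible. Let $F(t)$ be the number of accepted jobs that start before $t$. Then $F(t)=0$ for $t\le0$, and

$$F(t+1)=\min\{F(t)+n_t,\ F(t+1-p)+m\}.\tag{1}$$

Thus $F(t)$ is the distance from $-p$ to $t$ in the graph with *walk edges* $t\to t+1$ of weight $n_t$ and *jump edges* $t\to t+p$ of weight $m$. The weight of an edge $t\to t'$ bounds the number of jobs of any feasible set that start in $[t,t')$. So the greedy set, of size $F(Tp)$, is optimal.

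A function has a *step* between two consecutive arguments if its values there differ.

**Lemma 1.** *Inserting a job increases each $F(t)$ by 0 or 1. The increase has at most three steps on any $p+1$ consecutive arguments.*

*Proof.* One walk edge $e$ gains a unit of weight, and $F(t)$ increases exactly when all shortest paths to $t$ used $e$. Draw the walk edges along a spiral with $p$ vertices per turn, and draw the jump edges radially. The subgraph on the vertices up to any $\tau$ is planar, and its last $p$ vertices lie in order on the outer face.

Suppose that four of these vertices alternate between changed and unchanged. Shortest paths avoiding $e$ connect the two unchanged vertices. The parts after $e$ of shortest paths connect the two changed vertices. These two subgraphs must meet. Switching paths at a common vertex gives a shortest path to a changed vertex that avoids $e$, a contradiction. Hence there are at most two steps on $p$ consecutive arguments. ∎

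### 2.1. Monge Matrices

A matrix $X$ is *Monge* if

$$X(t,y)+X(t',y')\le X(t,y')+X(t',y)\qquad\text{for } t<t',\ y<y'.$$

Entries may be $+\infty$. The property is preserved by adding constants to rows or columns. It is also preserved by the product $(A\otimes B)(u,y)=\min_t\,(A(u,t)+B(t,y))$.

A *crossing update* assigns to each cell a *side* from $-<0<+$, nondecreasing in both indices. It then adds 1 to all cells of side 0, or subtracts 1 from all of them. The matrix must be Monge before and after. Adding $\pm1$ to a range of rows is an example.

### 2.2. Problem Setup

The numbers $T,p,m$ and an upper bound $n$ on the number of jobs are given in advance. The set of jobs is initially empty. The operations are:

- *Update operations*: $\mathsf{insert}(s)$ and $\mathsf{remove}(s)$ add and delete a job starting at $s$.
- *Query operations*: $\mathsf{optimum}()$ returns $F(Tp)$, and $\mathsf{query}(s)$ returns the number of jobs starting at $s$ in the greedy optimal set.

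The notation $\tilde O$ hides factors polylogarithmic in $Tpmn$. We write $\Lambda$ for a polynomially bounded integer that is much larger than the weight of any path in the graph.

## 3. Strip Tree Data Structure

### 3.1. Column minima under crossing updates

**Lemma 2.** *Let $X$ be an integer Monge matrix that undergoes crossing updates, with entries and sides given by an oracle. Its column minima $g(y)$ can be maintained with $\tilde O(1)$ time and oracle calls per update. An update changes $g$ by $\pm1$ on one, possibly empty, interval, which is reported. The least and greatest rows $\lambda(y)$ and $\rho(y)$ attaining $g(y)$ can be found within the same bound.*

*Proof.* Put $E(t,y)=X(t,y)-g(y)$, and call a cell *tight* if $E$ vanishes there. For $t<t'$ and $y<y'$, the Monge inequality gives

$$(t',y),\ (t,y')\text{ tight}\ \Longrightarrow\ (t,y),\ (t',y')\text{ tight}.\tag{2}$$

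So $\lambda$ and $\rho$ are nondecreasing. We store three arrays in segment trees:

- the minima $g$;
- a nondecreasing function $\omega$ such that all cells $(\omega(y),y)$ are tight;
- the *slacks* $s(t)=\min_yE(t,y)$.

The trees support range addition, range assignment and searching for a zero of $s$. Their nodes are created when first touched. Hence set-up takes constant time if initially $s=0$ and $g,\omega$ have closed forms.

*Queries.* By (2), the tight rows of column $y$ are exactly the rows of slack zero between $\lambda(y)$ and $\rho(y)$. Binary search among the rows of slack zero, on either side of $\omega(y)$, finds $\lambda(y)$ and $\rho(y)$. We can then also find the first and last tight row within any range.

*Routing.* To *route* $\omega$ through a tight cell $(t_0,y_0)$, replace $\omega(y)$ by $\min(\omega(y),t_0)$ for $y\le y_0$, and then by $\max(\omega(y),t_0)$ for $y\ge y_0$. This is a range assignment. By (2), it keeps the selected cells tight.

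*Updating $\omega$.* We make $\omega$ valid for the old and the new matrix at once. Tightness refers to the old matrix.

For an increment, let $y_1$ be the last column whose cell $(\lambda(y_1),y_1)$ has side $-$. Let $y_2$ be the first later column whose cell $(\rho(y_2),y_2)$ has side $+$. A missing column is treated as lying beyond the corresponding end of the matrix. Route $\omega$ through these cells. For $y\le y_1$ and $y\ge y_2$, the selected cell is now not incremented. In the columns between, all tight cells are incremented. So the selected cells remain minimal.

For a decrement, discard the prefix of columns whose tight cells all have side $-$, and the suffix of columns whose tight cells all have side $+$. Let $[y_1,y_2]$ be what remains. We claim that either all or none of these columns have a tight cell of side 0.

Suppose that column $y$ has none, while $(t,y')$ is tight with side 0 and $y'>y$. Column $y$ has a tight cell $(t',y)$ of side $+$, so $t<t'$. By (2), the cells $(t,y)$ and $(t',y')$ are tight, and their sides are $-$ and $+$. Of these four cells only $(t,y')$ is decremented, so the new matrix is not Monge, a contradiction. The case $y'<y$ is symmetric.

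If no column has such a cell, $\omega$ is already valid. Otherwise, take the first such cell $(t_1,y_1)$ in column $y_1$ and the last such cell $(t_2,y_2)$ in column $y_2$. They are extreme minima of the new matrix, so $t_1\le t_2$. After routing through both, all selected cells in $[y_1,y_2]$ have side 0, as required.

*Updating $g$ and $s$.* Now $g$ changes exactly where $(\omega(y),y)$ has side 0, and these columns form an interval. Both before and after the update, the Monge inequality gives

$$s(t)=\min\{E(t,y),E(t,y+1)\}\qquad\text{if }\omega(y)\le t\le\omega(y+1).\tag{3}$$

Indeed, comparing row $t$ with row $\omega(y)$ shows that $E(t,y)\le E(t,y_0)$ for $y_0<y$. Row $\omega(y+1)$ handles the later columns in the same way. For rows before or after all values of $\omega$, the slack is attained in the first or last column respectively.

If the selected cells in columns $y$ and $y+1$ have the same side, so do all cells between them, and (3) is unchanged. This leaves at most two pairs of columns and the two end ranges of rows. For such a pair, the change of $s(t)$ is determined by the sides of $(t,y)$ and $(t,y+1)$, and by $E(t,y)-E(t,y+1)$ truncated to $[-2,2]$. In an end range it is determined by one side alone. All these quantities are monotone in $t$. Hence $O(1)$ binary searches and range additions update $s$. ∎

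### 3.2. Definition of Strip Tree

Let $\ell=\lceil\sqrt T\rceil$, and round $T$ up to a multiple of $\ell$. A *layer* is a range of times $[jp,(j+1)p)$. We divide the horizon into *blocks* of $\ell$ layers.

Fix a block, and shift time so that its layers are $1,\dots,\ell$ and the preceding layer is 0. For *levels* $\theta=0,\dots,p$ we define weights by $\mu(j,0)=0$ and, for $\theta\ge1$,

$$\mu(j,\theta)=n_{jp+\theta-1}\quad(j\ge1),\qquad\mu(0,\theta)=F(\theta)-F(\theta-1).$$

A *job update* changes one weight with $j\ge1$ by $\pm1$. An *input update* does the same with $j=0$.

The cost of moving from layer $z$ to layer $y$ is

$$K(z,y)=\begin{cases}m(y-z)&\text{if }y\ge z,\\ \Lambda(z-y)&\text{if }1\le y<z,\\ \infty&\text{if }0=y<z.\end{cases}$$

A *route* over the levels $V=[\theta_1,\theta_2]$ is a sequence of layers $j_{\theta_1},\dots,j_{\theta_2+1}$. Its cost is $\sum_{\theta\in V}\bigl(\mu(j_\theta,\theta)+K(j_\theta,j_{\theta+1})\bigr)$. It walks through level $\theta$ in layer $j_\theta$ and then jumps to layer $j_{\theta+1}$. Moves to earlier layers serve only to keep the matrices finite. A cheapest route from $z$ to $y\ge z$ makes none.

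The matrix $S_V$ has rows $z=0,\dots,\ell$. Its columns, in order, are

$$1,\dots,\ell-1,\ \langle\theta_2\rangle,\langle\theta_2-1\rangle,\dots,\langle\theta_1\rangle.$$

The entry $S_V(z,y)$ is the least cost of a route over $V$ from $z$ to $y$. The entry $S_V(z,\langle\theta\rangle)$ is the least cost of a route over $[\theta_1,\theta]$ from $z$ to $\ell$. Column $\langle\theta_2\rangle$ also serves as column $\ell$. The number $S_V(0,0)=\sum_{\theta\in V}\mu(0,\theta)$ is stored separately.

Pad the shorter routes with a dummy layer $\ell+1$ at no cost. Given two routes, their pointwise minimum belongs to the smaller row and the smaller column, and their pointwise maximum to the larger ones. Since $K$ is Monge, passing to the minimum and maximum does not increase the total cost. So $S_V$ is Monge.

Now let $\mu(j,\theta)$ change by one, where $\theta\in V$. Consider cheapest routes under the smaller of its two values, and give each cell a side:

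- $-$ if some cheapest route has $j_\theta<j$;
- otherwise $+$ if some cheapest route has $j_\theta>j$;
- otherwise 0.

Taking minima and maxima of routes shows that the sides are monotone. Exactly the cells of side 0 change, so $S_V$ undergoes a crossing update.

The *strip tree* is a balanced binary tree over the levels $[0,p]$, in which the node $V$ represents $S_V$. We write $S$ for the matrix at the root.

### 3.3. Maintaining Strip Tree

**Lemma 3.** *The strip tree supports job updates in time $\tilde O(\ell)$ and input updates in time $\tilde O(1)$. Any entry of any $S_V$, and its side in the current update, is available in time $\tilde O(1)$.*

*Proof.* At a leaf the entries are $\mu(z,\theta)+K(z,y)$.

Let an inner node have children with matrices $A$ (lower levels) and $B$ (upper levels). The columns $\langle\theta\rangle$ of the lower child are inherited, and are read from that child. In the other columns, row $u$ consists of the column minima of

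$$X_u(t,y)=A(u,t)+B(t,y).$$

Here $1\le t\le\ell$, and $t=0$ is also allowed when $u=0$. We keep one structure from Lemma 2 for each $u$.

We process an update from the leaf to the root. It is a crossing update of each $X_u$, with the sides taken from $A(u,t)$ or $B(t,y)$, whichever matrix changed. The separate entry $A(0,0)$ has side $-$ for a job update and side 0 for an input update.

It remains to compute the sides of the parent. Take $\lambda$ and $\rho$ for the smaller version of $X_u$. By the definition of sides, $(u,y)$ has side $-$ exactly when $(\lambda(y),y)$ does. Failing that, it has side $+$ exactly when $(\rho(y),y)$ does. Inherited columns keep their sides if the update is in the lower child, and have side $+$ otherwise. We find the two thresholds in each row by binary search and store them.

All this costs $\tilde O(1)$ per row and node. An input update affects only row 0, since all other rows have side $+$.

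Nodes are created when first touched. When all weights are zero, $g(y)=K(u,y)$, $\omega(y)=y$ and $s=0$, with every column $\langle\theta\rangle$ read as $\ell$. So the structure for a row is created in constant time when first needed. ∎

## 4. Seam Tree Data Structure

The top of layer $x-1$ and the bottom of layer $x$ are the same time $xp$. We call these times, for $1\le x\le\ell$, the *seam* of the block. A path may reach the seam and re-enter the strip many times. The resulting distances need not form a Monge matrix, so we use a weaker property.

### 4.1. Periodic Monge matrices

We count visits to the seam using numbers $c+k\varepsilon$, ordered lexicographically. We call $c$ the *integer part* and $k$ the *$\varepsilon$-part*. In every vector of this section the $\varepsilon$-parts take $O(1)$ distinct values. A change of a vector is *small* if it has $O(1)$ steps and its integer parts have absolute value $O(1)$.

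**Lemma 4.** *Let $g_1,\dots,g_c$ be vectors, with $c=O(1)$. Suppose their domain is split into $O(1)$ given intervals on which all differences $g_i-g_j$ are monotone. If each $g_i$ undergoes a given small change, then the change of $\min_ig_i$ is small and can be found with $\tilde O(1)$ evaluations.*

*Proof.* Refine the intervals so that the changes are constant on them. The change of the minimum is then determined by the values of those differences whose integer part is bounded by a suitable constant, and by the signs of the others. These data take $O(1)$ values. By monotonicity each value is taken on an interval, which binary search locates. ∎

A matrix $B$ with finite entries is *periodic Monge* if $B=\min_k(B^k+k\varepsilon)$ for matrices $B^k$ over $\mathbb Z\cup\{\infty\}$ such that the *lifted matrix*

$$\bigl((i,z),(j,v)\bigr)\mapsto B^{i-j}(z,v)\qquad(i,j\in\mathbb Z)$$

is Monge in the lexicographic orders.

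An integer Monge matrix is periodic Monge: take $B^k=\infty$ for $k\ne0$. Multiplying lifted matrices shows that the property is preserved by $\otimes$. It is also preserved by *mirroring*, that is, transposing and reversing both index orders.

**Lemma 5.** *Let $B$ be periodic Monge and let $\varphi$ be a vector. For a range $I$ of rows, put $g_I(v)=\min_{z\in I}(\varphi(z)+B(z,v))$. Let $\kappa_I(v)$ be the least $\varepsilon$-part of $B(z,v)$ among the minimising rows $z$. Then:*

1. *$\kappa_I$ is nondecreasing and takes at most two values;*
2. *for disjoint ranges $I$ and $I'$, the difference $g_I-g_{I'}$ is monotone on any interval where $\kappa_I$ and $\kappa_{I'}$ are constant.*

*Proof.* The lifted Monge inequality gives, for all $z$ and $z'$,

$$B^k(z,v')+B^{k'}(z',v)\le B^k(z,v)+B^{k'}(z',v')\qquad(k>k',\ v<v'),\tag{4}$$

$$B^{k-1}(z,v')+B^{k'+1}(z',v)\le B^k(z,v)+B^{k'}(z',v')\qquad(k\ge k'+2,\text{ all }v,v').\tag{5}$$

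Take minimisers for $g_I(v)$ and $g_I(v')$ with $k=\kappa_I(v)$ and $k'=\kappa_I(v')$. If either inequality applied, both terms on its left would also give minimisers. This contradicts the minimality of $\kappa_I(v)$, and proves the first claim.

If $\kappa_I>\kappa_{I'}$ on an interval, then (4) shows that $g_I-g_{I'}$ is nonincreasing there. The opposite case is symmetric. If both equal $k$, monotonicity follows because $B^k$ is Monge. ∎

In particular, the $\varepsilon$-parts along a row of $B$ are monotone and take at most two values. By mirroring, the same holds along a column.

**Lemma 6.** *Let $A$ and $B$ have at most $q$ rows and columns, with entries accessible in time $\tilde O(1)$. After $\tilde O(q^2)$ preprocessing, each of the following takes time $\tilde O(1)$.*

1. *Make a small change to one row of $A$, while $B$ is periodic Monge.*
2. *Make a small change to one column of $B$, while $A$ is periodic Monge.*

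*The corresponding row or column of $A\otimes B$ undergoes a small change, which is reported. Initially $B$ must be periodic Monge. If $A$ has one row and $B$ is fixed, preprocessing takes time $\tilde O(q)$.*

*Proof.* Build a balanced tree over the middle index $z$. For a node $I$, let the bit $\pi_I(u,v)$ tell which child contains the leftmost minimum of $A(u,z)+B(z,v)$ over $z\in I$. With these bits, the minimum over any range of $z$ is found by descending from $O(\log q)$ nodes.

A node stores rows and columns of $\pi_I$ as lists of runs, each list with a time stamp. The bit $\pi_I(u,v)$ is read from the more recent of the lists for row $u$ and column $v$.

Fix $u$ and put $\varphi=A(u,\cdot)$. We can evaluate $\kappa_I(v)$ by two range queries, after splitting $I$ where the $\varepsilon$-part of $B(\cdot,v)$ changes. By Lemma 5, the row $\pi_I(u,\cdot)$ has $O(1)$ runs. Binary search finds them in time $\tilde O(1)$, using only the descendants of $I$. Preprocessing computes all row lists in this way, from the leaves upwards.

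For a small change of row $u$, split the middle indices into $O(1)$ ranges on which the change is constant. Lemmas 4 and 5, applied to the minima over these ranges, give the change of the product. The bits change only in row $u$, and only at the $O(\log q)$ nodes that contain a step. We recompute those lists from the bottom up and stamp them.

Column changes are the mirror image. Whenever a bit changes, its row or its column is rewritten, so the more recent list is always correct. ∎

We note two further facts.

(a) Lemma 6 maintains the suffix minima of a vector under small changes, and their change is small. To see this, multiply by the fixed Monge matrix $\Lambda'\max(0,v-z)$ with $\Lambda'$ large. The same holds for prefix minima.

(b) A sum of $O(q)$ small changes of single rows and columns has $O(q)$ nonzero mixed second differences. A sweep therefore lists its steps in every row, or in every column, in time $\tilde O(q+\text{the number of steps listed})$.

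### 4.2. Definition of Seam Tree

For seam indices $x<y$, let $C(x,y)=S(x,y-1)$. This is the cost of one passage through the strip from time $xp$ to time $yp$. It depends only on the jobs in layers $x,\dots,y-1$. The Monge inequality holds for $C$ whenever $x<x'<y<y'$. We also put $C(x,x)=\Lambda$.

A *chain* in $[a,b]$ is a nonempty sequence $a\le x_1<\dots<x_k\le b$. Its cost is

$$C(a,x_1)+C(x_1,x_2)+\dots+C(x_{k-1},x_k)+C(x_k,b)+k\varepsilon.$$

For $u,v\in[a,b]$, let $D_{[a,b]}(u,v)$ be the least cost of a chain with $x_1\le u$ and $x_k\ge v$. We use inequalities here, rather than prescribed endpoints, because they keep the changes of $D$ small.

**Lemma 7.** *The matrix $D_{[a,b]}$ is periodic Monge.*

*Proof.* Let $D^k$ be the integer part of the minimum over chains with $k$ vertices. Write a chain for the lifted entry $((i,u),(j,v))$ in positions $-i+1,\dots,-j$. Pad it on the left with a symbol below $a$, and on the right with a symbol above $b$.

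Take optimal chains for the two entries on the right of a Monge inequality. Their pointwise minimum and maximum are chains for the two entries on the left. Indeed, if the chains begin in the same position, the bounds on their first vertices pass to the minimum and maximum in order. If one begins earlier, the maximum keeps its first vertex, and the first vertex of the minimum is at most that of the other chain. The last vertices are symmetric.

Between two consecutive positions, either both edges are kept, or $(x,y')$ and $(x',y)$ with $x<x'<y<y'$ become $(x,y)$ and $(x',y')$. Reading the pads as $a$ and $b$, this does not increase the cost. ∎

Split $[a,b]$ into $L=[a,c]$ and $R=[c+1,b]$, and write $D=D_{[a,b]}$. For $x\in L$ and $y\in R$, put

$$J(x,y)=C(x,y)-C(x,c)-C(c+1,y),$$

$$\beta(x)=C(x,b)-C(x,c),\qquad\alpha(y)=C(a,y)-C(c+1,y).$$

These are the corrections to the cost of a chain that has vertices in both parts, only in $L$, or only in $R$, respectively. Here $x$ is its last vertex in $L$ and $y$ is its first vertex in $R$.

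The matrix $J$ is Monge. By the Monge inequality and the size of $\Lambda$, all three corrections are nonincreasing in $x$ and nondecreasing in $y$. So replacing $x$ by a lower bound, or $y$ by an upper bound, never underestimates a cost. With $G=D_L\otimes J$, we obtain

$$D(u,v)=(G\otimes D_R)(u,v)\qquad(u\in L,\ v\in R),\tag{6}$$

$$D(u,v)=\min\Bigl\{D(u,c+1),\ \min_{v\le x\le c}\bigl(D_L(u,x)+\beta(x)\bigr)\Bigr\}\qquad(u,v\in L),\tag{7}$$

$$D(u,v)=\min\Bigl\{D(c,v),\ \min_{c<y\le u}\bigl(\alpha(y)+D_R(y,\max(v,c+1))\bigr)\Bigr\}\qquad(u\in R).\tag{8}$$

The *seam tree* is a balanced binary tree over $[1,\ell]$. Each node stores $D$, $J$ and $G$, by rows and by columns, in trees that support range addition. It also keeps the structures of Lemma 6 for the two products, for the suffix minima in each row of (7), and for the prefix minima in each column of (8).

### 4.3. Maintaining Seam Tree

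Applying Lemma 6 repeatedly could multiply the number of steps at every level of the tree. The next lemma rules this out.

**Lemma 8.** *A job update makes a small change to every row and column of every $D_{[a,b]}$, and to every row of every $G$. The constants do not depend on $[a,b]$.*

*Proof.* We start with an observation. Let $\psi$ be a vector whose $\varepsilon$-part has $O(1)$ steps, and let a Monge matrix $X$ undergo a crossing update. Then the change of $\psi\otimes X$ is small. Indeed, over each range of rows with constant $\varepsilon$-part, the minimum changes on one interval by Lemma 2. Lemmas 4 and 5 combine these ranges.

Let the job lie in layer $j$. The matrix $D=D_{[a,b]}$ changes only if $a\le j<b$. Formulas (6)–(8) hold for every split, so we use $c=j$. Then $D_L$ and $D_R$ do not change, $J$ undergoes a crossing update, and the changes of $\alpha$ and $\beta$ are small.

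Let $u\in L$. By the observation, the change of $G(u,\cdot)$ is small. By Lemma 6, so is the change of (6) in row $u$. By (a), so is the change of (7).

Let $u\in R$. On the columns $v\in R$, formula (8) says that $D(u,\cdot)=\psi\otimes D_R$, where

$$\psi(y)=\begin{cases}\min\{G(c,y),\alpha(y)\}&\text{if }y\le u,\\ G(c,y)&\text{if }y>u.\end{cases}$$

The difference $G(c,y)-\alpha(y)$ is a minimum, over $x\in L$, of constants plus $C(x,y)-C(a,y)$. It is therefore nonincreasing. By Lemma 4 the change of $\psi$ is small, and Lemma 6 applies. On the columns $v\in L$, the row is the minimum of the nondecreasing function $D(c,\cdot)$ and a constant, so Lemma 4 applies.

The columns of $D$ follow by reversing the order of the seam.

Finally, consider $G$ for an arbitrary split. Its row $u$ is obtained by multiplying $D_L(u,\cdot)-C(\cdot,c)$ by the restriction of $C$ to $L\times R$, and subtracting $C(c+1,\cdot)$. Both vectors undergo small changes, and the matrix undergoes a crossing update. Lemma 6 and the observation complete the proof. ∎

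**Lemma 9.** *The seam tree can be built in time $\tilde O(\ell^2)$, and supports job updates in time $\tilde O(\ell)$.*

*Proof.* A node of size $q$ is built from its children in time $\tilde O(q^2)$.

An update affects the nodes on one path, which we process from the bottom up. At each node we do the following.

1. In $D_L\otimes J$, change $J$ column by column and then $D_L$ row by row.
2. In $G\otimes D_R$, change $G$ row by row and then $D_R$ column by column.
3. Update (7) row by row, and then (8) column by column.
4. List the total change of $D$ by rows and by columns, for use by the parent.

Whenever one factor is being changed, the other is entirely in its old or its new state, and so is periodic Monge. Between these steps, (b) converts the reported changes into the form that is needed next. By Lemma 8, each conversion lists $O(q)$ steps, and each change passed to Lemma 6 is small. The node therefore takes time $\tilde O(q)$. ∎

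## 5. The Dynamic Algorithm

For a block, let $D=D_{[1,\ell]}$. Put $H(0)=0$ and, for $1\le u,x\le\ell$,

$$\varphi(u)=S(0,u-1)-C(1,u),\qquad H(x)=\operatorname{int}\bigl((\varphi\otimes D)(x)\bigr)-C(x,\ell),$$

where $\operatorname{int}$ denotes the integer part. We claim that

$$F(\ell p+\theta)-F(0)=\min_{0\le x\le\ell}\bigl(H(x)+S(x,\langle\theta\rangle)\bigr)\qquad(0\le\theta\le p).\tag{9}$$

To see this, trace (1) back from $\ell p+\theta$ to a time in $[0,p]$. The value of $F$ at that time is reproduced by walking in layer 0. Cut the resulting path wherever it leaves the seam by a walk edge, and also at its end if $\theta=0$. Every piece is a route. Conversely, routes without backward moves concatenate to paths.

So the left side of (9) is the minimum of $S(0,\langle\theta\rangle)$ and of

$$S(0,x_1-1)+C(x_1,x_2)+\dots+C(x_{k-1},x_k)+S(x_k,\langle\theta\rangle)$$

over all chains. This sum is the integer cost of the chain plus $\varphi(x_1)$ plus $S(x_k,\langle\theta\rangle)-C(x_k,\ell)$. Since $S$ is Monge and $\Lambda$ is large, the first correction is nondecreasing in $x_1$ and the second is nonincreasing in $x_k$. Relaxing to $x_1\le u$ and $x_k\ge x$ therefore leaves the minimum unchanged. This proves (9).

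Besides its two trees, each block keeps two more structures:

- an *entry structure*, from Lemma 6, for the single row $\varphi\otimes D$;
- an *exit structure*, from Lemma 2, for the Monge matrix $H(x)+S(x,\langle\theta\rangle)$.

Initially all columns of the latter matrix are equal, so the exit structure is built in time $\tilde O(\ell)$.

*The operation $\mathsf{pass}$.* This applies one input update to a block. We update the strip tree, which changes one interval of row 0 of $S$, and we apply this crossing update to the exit structure. The seam tree is unaffected. The change of $\varphi$ is small, so the entry structure reports a small change of $H$. We apply it to the exit structure as $O(1)$ unit changes of ranges of rows. This gives the change of (9) as a sum of $O(1)$ interval changes, in time $\tilde O(1)$.

*The operations $\mathsf{insert}$ and $\mathsf{remove}$.*

1. In the block that contains the job, update the strip tree and the seam tree.
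2. Rebuild the entry structure of that block and recompute $H$. Each value of $H$ changes by $O(1)$.
3. Apply the crossing update of $S$ to the exit structure, followed by the $O(\ell)$ unit changes of single rows.
4. For each later block in order, add up the interval changes reported by the preceding block. Call $\mathsf{pass}$ once for each step of the sum.

Steps 1–3 take time $\tilde O(\ell)$. In step 4, the differences of consecutive values of (9) are exactly the input weights of the next block. By Lemma 1, the sum has at most three steps, each of size one. Step 4 therefore takes time $\tilde O(\ell+T/\ell)$.

*The operation $\mathsf{optimum}$.* Evaluating (9) at $\theta=0$ in successive blocks gives $F$ at the origin of every block. Evaluating it at $\theta=p$ in the last block then gives the optimum.

*The operation $\mathsf{query}$.* The answer is $F(s+1)-F(s)$, so it suffices to compute a value $F(jp+\theta)$ within a block. Relative to $F(0)$, the values on the seam satisfy

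$$\Phi(x)=\min\Bigl\{S(0,x-1),\ \min_{1\le z<x}\bigl(\Phi(z)+C(z,x)\bigr)\Bigr\}.$$

Such a recurrence with Monge weights is solved with $O(\ell\log\ell)$ evaluations [14]. We multiply the vector $(0,\Phi(1),\dots,\Phi(\ell))$ in turn by the layer-to-layer matrices of the $O(\log p)$ strip nodes covering $[0,\theta]$, and read entry $j$. Each product of a vector with such a Monge matrix takes $O(\ell)$ evaluations [2].

Together with Lemmas 3 and 9, this proves the following theorem.

**Theorem 10.** *For any number $m$ of machines, and jobs of length $p$ with integer starting times in $[0,Tp)$, the operations $\mathsf{insert}$, $\mathsf{remove}$, $\mathsf{optimum}$ and $\mathsf{query}$ can be performed deterministically in $\tilde O(\sqrt T)$ worst-case time. Initialising the empty instance takes time $\tilde O(T^{3/2})$.*

**Corollary 11.** *For at most $n$ closed unit intervals with real starting times in $[0,T)$, the same bounds hold with amortised update time.*

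*Proof.* Order the intervals by the fractional parts of their starting times. Break ties by decreasing integer part, and then arbitrarily. Distinct labels in $[0,p)$ that respect this order, with $p=n^{O(1)}$, can be maintained with $O(\log n)$ amortised label changes per update [4].

Represent an interval with integer part $j$ and label $\theta$ by the job starting at $jp+\theta$. This preserves overlaps and the order of starting times. A label change costs one removal and one insertion. ∎

## 6. Sharpness of the Bound

In the OMv problem we are given a Boolean $d\times d$ matrix $M$, followed by $d$ vectors $v$. Each Boolean product $Mv$ must be output before the next vector arrives. The *OMv conjecture* [12] states that no algorithm with error probability at most $1/3$ does this in total time $O(d^{3-\delta})$, for any $\delta>0$.

### 6.1. Staircases

Let $w(j,z)$ be nonnegative integers, for layers $0\le j<T$ and levels $0\le z<Z$. A *staircase* assigns the levels to layers $j_0\le\dots\le j_{Z-1}$. Its cost is $\sum_zw(j_z,z)$.

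**Lemma 12.** *Let $p=Z+1$ and $m\ge\sum_zw(0,z)$. Take $w(j,z)$ jobs starting at $jp+z$, and $m$ jobs starting at $jp+Z$ for each $j<T-1$. Then the optimum is $(T-1)m$ plus the least cost of a staircase.*

*Proof.* Every staircase gives a path of the stated weight.

For the converse, note that $F$ is nondecreasing, so the jump attains the minimum in (1) whenever $n_t=m$. Some shortest path therefore leaves each of the layers $0,\dots,T-2$ by a jump. If it makes no other jump, it is a staircase. Otherwise its weight is at least $Tm$, and the staircase lying entirely in layer 0 is no worse. ∎

### 6.2. Encoding a matrix

Let $r\ge2$, $Z=16r^2$ and $T=r(6r+2)+2$. Between the first and the last layer there are $r$ *stages* $j=0,\dots,r-1$. The layers within a stage are numbered $i=0,\dots,6r+1$ and have *prices*:

- layers 0 and 1 have price 0;
- for $1\le t\le r$, layers $6t-4$ and $6t-3$ have price $8t-4$;
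- for $1\le t\le r$, layers $6t-2,\dots,6t+1$ have price $8t$.

Level $z$ is *open* in layer $i$ if $z\equiv i\pmod2$, and *closed* otherwise. A closed level has weight $16r+8$. An open level has weight equal to the price plus a *correction*.

The corrections depend on bits $h(j,y,t)$ and $v(j,y)$, where $h(j,y,0)=0$. In stage $j$ they are zero except for the following.

| Layer | Level | Correction |
|---|---|---|
| $0$ | $6y+2$ | $v(j,y)$ |
| $0$ | $6y+4$ | $1$ |
| $6t-4$ | $6y+6t-4$ | $h(j,y,t)-h(j,y,t-1)$ |

A *test* is a pair $(\sigma,c)$ with $1\le\sigma\le r$ and $1\le c\le r^2$. For this test, all levels of the first and last layers have weight $8\sigma$, with two exceptions. In the first layer, level $6c-1$ has weight $8\sigma-1$ and level $6c+2$ has weight $8\sigma+1$.

The *excess* of a layer in a staircase is the sum of $w-8\sigma$ over the levels assigned to it. For a layer within a stage we add $\max(0,8\sigma-\text{price})$. The total excess differs from the cost by a known number that depends only on $r$ and $\sigma$.

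**Lemma 13.** *The least total excess is negative if and only if there is no $j$ with $h(j,c+j\sigma,\sigma)=v(j,c+j\sigma)=1$.*

*Proof.* Call a layer within a stage *cheap*, *neutral* or *dear* according as its price is below, equal to or above $8\sigma$. Call it *regular* if it receives no closed level, and receives exactly one level if cheap, at most one if neutral, and none if dear. The excess of a regular layer is just its correction, if any.

An irregular layer has excess at least 3. If it receives no closed level, it is either a cheap layer with no level, of excess at least 4, or a dear layer with one level, of excess at least 3. If it receives $k\ge1$ closed levels, it receives at most $k+1$ open ones. With $e=\max(0,8\sigma-\text{price})\le8r$, its excess is then at least

$$e+k(8r+8)-(k+1)(e+1)\ge6.$$

Among regular layers, only cheap ones collect corrections. Along a maximal run of regular cheap layers, $z-i$ is constant, so the corrections involving $h$ telescope. The run has excess at least $-1$, and at least 0 if it begins at layer 0. Every other run follows an irregular layer. Hence each stage has nonnegative excess, and has positive excess unless all its layers are regular.

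The *position* of a staircase on entering a layer is the number of levels assigned to earlier layers. A stage in which all layers are regular must be entered at an even position. Its excess is $h(j,y,\sigma)$, $v(j,y)$ or 1, according as this position is $6y$, $6y+2$ or $6y+4$.

A stage has $6\sigma-2$ cheap layers and four neutral ones. So a regular stage advances the position by between $6\sigma-2$ and $6\sigma+2$, and each even amount in this range is possible. From $6y$ or $6y+2$ it can therefore reach both $6(y+\sigma)$ and $6(y+\sigma)+2$. It can reach no other position congruent to 0 or 2 modulo 6.

The last layer has excess 0. The first layer has excess $-1$ if it is left at a position in $[6c,6c+2]$, and 0 otherwise. The total is thus negative exactly when each stage $j$ is entered at $6(c+j\sigma)$ or $6(c+j\sigma)+2$ and has excess zero. The choice between these two positions is free at every stage, and the lemma follows. ∎

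**Theorem 14.** *Assume the OMv conjecture, and let $\delta>0$. No algorithm for equal-length jobs on $m$ machines, with $m$ part of the input, has polynomial preprocessing time and amortised time $\tilde O(T^{1/2-\delta})$ for $\mathsf{insert}$, $\mathsf{remove}$ and $\mathsf{optimum}$. This holds even for randomised algorithms with bounded error, and for instances with $p=O(T)$, $m=O(T^{3/2})$ and $n=O(T^{5/2})$.*

*Proof.* Let $M$ be an $r^2\times r^2$ Boolean matrix. Index its rows by $(\sigma,a)$ and its columns by $(j,b)$, where $1\le\sigma\le r$ and $0\le a,j,b<r$. For $1\le c\le r^2$, set

$$h(j,c+j\sigma,\sigma)=M\bigl[(\sigma,\lfloor(c-1)/r\rfloor),\ (j,(c+j\sigma)\bmod r)\bigr],$$

and set all other bits $h$ to zero. Given a vector $v$, put $v(j,y)=v[(j,y\bmod r)]$.

As $c$ runs through $ar+1,\dots,ar+r$, the residue $(c+j\sigma)\bmod r$ takes every value. By Lemma 13, $(Mv)[(\sigma,a)]=1$ exactly when one of these $r$ tests $(\sigma,c)$ has nonnegative least excess.

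Apply Lemma 12 with $m=(8r+1)Z$. All weights are nonnegative and $O(r)$. The instance has $T=\Theta(r^2)$, $p=O(r^2)$, $m=O(r^3)$ and $O(r^5)$ jobs, and we build it during preprocessing. Changing a weight by one is a single update. For each vector:

- loading $v$ takes $O(rZ)$ updates;
- moving from $\sigma$ to $\sigma+1$ takes $O(Z)$ updates, and returning to $\sigma=1$ takes $O(rZ)$;
- each of the $r^3$ tests takes $O(1)$ further updates and one call of $\mathsf{optimum}$.

A product $Mv$ therefore takes $O(r^3)$ operations. With the assumed algorithm, these take time $\tilde O(r^{4-2\delta})$.

Now cut a $d\times d$ matrix into blocks of dimension $r^2\approx d^\gamma$, and keep one instance for each block. For a small constant $\gamma>0$, all preprocessing takes time $d^{2+O(\gamma)}\le d^{5/2}$. The $d$ products take time $\tilde O(d^{3-\gamma\delta})$, where we may assume $\delta\le1/2$. The operations do not depend on earlier answers, so errors are suppressed by a majority vote over $O(\log d)$ independent copies. This contradicts the conjecture. ∎

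*Conclusion.* For equal-length jobs on an unrestricted number of machines, the exponent of the horizon in the update time is exactly $1/2$, assuming OMv. The hard instances use polynomially many machines, and faster algorithms can exist for small $m$, as [9] shows for $m=1$. Our algorithm uses equal lengths to give all layers a common order of levels. Whether its bound extends to all monotonic sets, with $T$ replaced by the single-machine optimum, remains open.
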